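# Range Estimation through an Unknown Lens with Biased Inertial Measurements: Sharp Crossing Counts and Observer Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi, Jin and Manchester recover the range of a visual feature from its bearing, an exact gyroscope and a biased accelerometer, without knowing gravity. We determine what survives when the lens is an arbitrary unknown diffeomorphism. The camera is central and synchronized with the inertial sensors, all signals are noise-free and continuous in time, and the image tracks have only transversal double points, visited at distinct times. For $n$ features, we give a count of these crossings that characterizes local uniqueness of the state for generic motions. Its strict form gives global uniqueness. For one feature, four self-crossings never determine the state, five do so only for exceptional motions, six succeed on one open set of motions and fail on another, and seven succeed generically. Even then, no continuous observer of finite order is exact for all nearby motions and lenses. On a small $C^\kappa$ neighbourhood, $\kappa\ge2$, the best worst-case range error with $N$ states is of order $N^{-\kappa}$.

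*Keywords:* Observer design; Nonlinear systems; Range estimation; Self-calibration

## 1 Introduction

A camera and an inertial measurement unit (IMU) can together recover the metric position of a feature point. Martinelli [7] reduced the batch problem to linear equations. Yi, Jin and Manchester [14] used the parameter estimation-based observer of [9] to obtain a finite-dimensional, globally convergent design for a single feature. It tolerates an unknown accelerometer bias and unknown gravity, and needs excitation only on a finite interval. They note that other projection models can be treated as well. We ask whether the projection model has to be known at all.

Visual-inertial self-calibration normally starts from a parametric lens. Yang et al. [13] give a linearized observability analysis in that setting, and [8] is a recent learning-based system that starts without calibration. Nonparametric lenses have been handled in computer vision using calibration patterns [11], matches under pure rotations and translations [10], or two rotational flows on an open part of the image [6]. We know of no uniqueness theory for an arbitrary lens when only a few features are tracked along a general motion.

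In this paper we show that the usable information is at the *crossings* of the tracks. Two visits to one pixel must have the same bearing, whatever the lens. Near the true state, this is the only constraint. Proposition 2 turns this observation into a sharp count for generic motions with $n$ features. For a single track with only transversal double points, Propositions 2 and 3 give the following.

| Self-crossings | Are position, velocity, gravity and bias jointly determined? |
|---|---|
| at most 4 | Never |
| 5 | Generically no, but yes for some motions |
| 6 | Yes on an open set of motions, no on another |
| at least 7 | Generically yes |

Our second contribution concerns memory. With a known lens, [14] needs a fixed number of states. With an unknown lens, an observer cannot tell where its past track will be crossed. Proposition 4 gives matching lower and upper bounds on the resulting error for continuous observers near a reference motion. Thus uniqueness extends to unknown lenses, while exact estimation by a continuous finite-order observer does not.

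Several ingredients are borrowed. The affine parameterization is that of [7, 14]. Cancelling an instrument error by comparing equal readings is as old as the equal-altitude method of astronomy. Our counting and second-order arguments are modelled on rigidity theory [1, 4], and the use of the Borsuk–Ulam theorem follows nonlinear width theory [5].

*Notation.* We write $a_\times b=a\times b$, and $\Pi_y=I-yy^\top$ for $y\in\mathbb S^2$. The standard basis of $\mathbb R^3$ is $\mathsf e_1,\mathsf e_2,\mathsf e_3$. Spaces of smooth maps carry the $C^\infty$ topology. We use three facts about semialgebraic sets [2]:

- Projections are semialgebraic and do not increase dimension.
- A set has dimension at most that of its projection plus that of its largest fibre.
- Zariski closure preserves dimension.

## 2 Model and Problem Formulation

As in [14], the position $x$ and attitude $R\in SO(3)$ of the robot satisfy

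$$
\dot R=R\Omega_\times,\qquad \ddot x=R(a+b_a)+g,\qquad t\in[0,T]. \tag{1}
$$

The signals $a,\Omega$ are measured, and the constants $b_a,g\in\mathbb R^3$ are unknown. We choose the inertial axes so that $R(0)=I$. For fixed features $P_1,\dots,P_n$, put

$$
z_u=R^\top(P_u-x),\qquad r_u=|z_u|>0,\qquad y_u=z_u/r_u .
$$

Our only change to the model is that the camera reports

$$
m_u=f(y_u), \tag{2}
$$

where the *lens* $f$ is an unknown smooth diffeomorphism of $\mathbb S^2$. The image plane is regarded as a chart of the sphere. The map $f$ includes the mounting rotation, the intrinsic parameters and all distortion.

A *motion* is a smooth $(x,R,P_1,\dots,P_n)$. A *scene* is a motion together with $(g,b_a,f)$, and its *record* is $(a,\Omega,m_1,\dots,m_n)$. The unknown parameter is

$$
\theta=\big(z_1(0),\dots,z_n(0),\,-\dot x(0),\,-g/2,\,-b_a\big)\in\mathbb R^{3n+9}.
$$

**Assumption 1.** Each track $y_u$ is an immersion. No point of $\mathbb S^2$ equals $y_u(t)$ for more than two pairs $(u,t)$. Double points, called *crossings*, are transversal. The times of all visits to crossings are distinct and lie in $(0,T)$.

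Such motions are called *regular*. Regularity is $C^1$-open. There are finitely many crossings, and they vary continuously with the motion. They can be read from the record, since $f$ is injective.

**Definition 1.** A scene is *determined* if every scene with the same record has the same $\theta$. It is *locally determined* if this holds among scenes whose parameter is near $\theta$. A property is *generic* if it holds on an open dense subset of the regular motions.

The following lemma describes the freedom in the lens.

**Lemma 1.** Let $y=(y_u)$ be regular and $\kappa\ge1$. There are a neighbourhood $\mathcal N$ of $y$ and constants $K,\varepsilon_0>0$ with the following property. Suppose that $y'\in\mathcal N$, and that smooth spherical curves $m=(m_u)$ satisfy $\|m-y'\|_{C^\kappa}\le\varepsilon_0$. If $m$ takes equal values at the two visits of every crossing of $y'$, then some diffeomorphism $h$ satisfies

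$$
h\circ y'_u=m_u\ \text{ for all }u,\qquad \|h-\mathrm{id}\|_{C^\kappa}\le K\|m-y'\|_{C^\kappa}.
$$

*Proof.* See Appendix A. ∎

**Problem.** Consider (1)–(2) under Assumption 1.

- **P1.** Which patterns of crossings determine $\theta$?
- **P2.** How accurately can an observer with $N$ states estimate the range?

## 3 Range Estimation from Track Crossings

### 3.1 Generation of Regression Models

Introduce the dynamic extension

$$
\dot Q=Q\Omega_\times,\qquad \ddot\xi=Qa,\qquad \ddot D=Q, \tag{3}
$$

with $Q(0)=I$ and all other initial values zero. Then $Q=R$. For $\delta=(\delta_1,\dots,\delta_n,\delta_v,\delta_g,\delta_b)$, define

$$
L_u(t)\delta=\delta_u+t\delta_v+t^2\delta_g+D(t)\delta_b .
$$

Integrating (1) gives

$$
z_u=Q^\top(L_u\theta-\xi). \tag{4}
$$

With the same inertial signals, the parameter $\theta+\delta$ therefore generates $z_u^\delta=z_u+R^\top L_u\delta$. We write $y_u^\delta$ for its bearing.

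Call $\delta$ *compatible* if no $z_u^\delta$ vanishes and $y_u^\delta=h\circ y_u$ for all $u$, for one diffeomorphism $h$. This holds exactly when $\theta+\delta$ belongs to a scene with the same record, the lens being $f\circ h^{-1}$. In particular, being determined depends only on the motion.

Let $\mathcal E$ be the set of crossings and $k=|\mathcal E|$. A crossing $e$ has a bearing $y_e$, an earlier visit $j$ and a later visit $j'$. At visit $j$, denote the feature, time and range by $u_j,\tau_j,r_j$, and put $R_j=R(\tau_j)$ and $D_j=D(\tau_j)$. The *crossing data* $(\tau_j,r_j,R_j,D_j;y_e)$ lie in

$$
\mathcal M=\big(\mathbb R\times\mathbb R_{>0}\times SO(3)\times\mathbb R^{3\times3}\big)^{2k}\times(\mathbb S^2)^k .
$$

They determine the functions

$$
d_j(\delta)=\delta_{u_j}+\tau_j\delta_v+\tau_j^2\delta_g+D_j\delta_b,\qquad
z_j(\delta)=r_jy_e+R_j^\top d_j(\delta).
$$

**Proposition 1.** Every compatible $\delta$ satisfies

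$$
z_j(\delta)\times z_{j'}(\delta)=0,\qquad e\in\mathcal E. \tag{5}
$$

Conversely, fix a regular motion and $\kappa\ge1$. There are $\delta_0,K>0$ such that, throughout a neighbourhood of this motion, every solution of (5) with $|\delta|<\delta_0$ is compatible, with $\|h-\mathrm{id}\|_{C^\kappa}\le K|\delta|$.

*Proof.* A map $h$ sends equal bearings to equal bearings, which gives (5). For small $\delta$, both vectors in (5) have positive component along $y_e$, so (5) makes their bearings equal. Since $\|y^\delta-y\|_{C^\kappa}=O(|\delta|)$ locally uniformly in the motion, Lemma 1 applies with $m=y^\delta$. ∎

Near zero, (5) is equivalent to $F(\delta)=0$, where

$$
F_e(\delta)=\frac{\Pi_{y_e}z_{j'}(\delta)}{y_e^\top z_{j'}(\delta)}-\frac{\Pi_{y_e}z_j(\delta)}{y_e^\top z_j(\delta)}\in y_e^\perp .
$$

These are $2k$ scalar equations. Their Jacobian $J=dF(0)$ has blocks

$$
J_e\delta=\Pi_{y_e}\big(R_{j'}^\top d_{j'}(\delta)/r_{j'}-R_j^\top d_j(\delta)/r_j\big). \tag{6}
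$$

The matrices $R_j$ and $D_j$ all come from one attitude path. The next two lemmas allow us to treat them as independent.

**Lemma 2.** Fix distinct $\tau_1,\dots,\tau_p\in(0,T)$. There is a ball $\mathcal B$ about zero in $(\mathbb R^{3\times3})^p$ with the following property. Given smooth paths $W_j:[-1,1]\to SO(3)$, for all sufficiently small $\eta>0$ and all $(D_j)\in\mathcal B$ there is a smooth $R$ with

$$
R(0)=I,\qquad D(\tau_j)=D_j,\qquad R(\tau_j+\eta\sigma)=W_j(\sigma)\quad(|\sigma|\le1).
$$

**Lemma 3.** Fix a pattern of crossings, and let $\mathcal Z\subset\mathcal M$ be semialgebraic with $\dim\mathcal Z<\dim\mathcal M$. Generic motions with that pattern have their data outside $\mathcal Z$.

*Proof of Lemmas 2 and 3.* See Appendix B. ∎

### 3.2 Solvability and Position Estimation

Call a crossing *silent* for $\delta$ if $d_j(\delta)=d_{j'}(\delta)=0$. For $S\subset\mathcal E$, let $\Delta_S$ be the subspace on which all crossings in $S$ are silent. Let $A_S$ be the set of features that take part in no crossing of $S$.

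**Lemma 4.**

(a) For $(\tau_j,D_j)$ outside a proper algebraic set, every $S\subset\mathcal E$ satisfies

$$
\dim\Delta_S=\max\{3n+9-6|S|,\ 3|A_S|\}. \tag{7}
$$

Now fix all data except $(R_j)$, a subspace $U\subset\mathbb R^{3n+9}$, and $\mathcal E'\subset\mathcal E$. The following hold for $(R_j)$ outside a semialgebraic set of dimension less than $6k$.

(b) If $\dim(U\cap\Delta_S)\le2|\mathcal E'\setminus S|$ for all $S\subset\mathcal E'$, then $(J_e)_{e\in\mathcal E'}$ is injective on $U$.

(c) If, moreover, the inequality is strict whenever $U\cap\Delta_S\ne\{0\}$, then zero is the only solution in $U$ of the equations (5) indexed by $\mathcal E'$.

*Proof.* (a) For each feature $u\notin A_S$, use one of its visits in $S$ to eliminate $\delta_u$. This leaves $p=2|S|-n+|A_S|$ vector equations in $(\delta_v,\delta_g,\delta_b)$, of rank at most $3\min(p,3)$.

When $D_j=\tau_j^3I$, each has a coefficient row $(\tau-\tau_0,\ \tau^2-\tau_0^2,\ \tau^3-\tau_0^3)$, tensored with $I$, and each has its own free time $\tau$. As $\tau$ varies, such a row spans $\mathbb R^3$. The rank bound is therefore attained, and hence attained outside a proper algebraic set. This gives $\dim\Delta_S=3|A_S|+9-3\min(p,3)$, which is (7).

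(b), (c) Fix $\delta$ and a crossing that is not silent, say with $d_j\ne0$. As $R_j$ varies, $R_j^\top d_j$ covers a sphere with one-dimensional fibres. For fixed $R_{j'}$, the equation $J_e\delta=0$ confines this vector to a line, which meets the sphere in at most two points. The equation therefore has codimension at least two in $SO(3)^2$.

The same argument applies to (5) when $z_{j'}\ne0$. The condition $z_{j'}=0$ itself confines $R_{j'}$ to a set of dimension at most one. So (5) also has codimension at least two.

Different crossings involve different rotations. Hence the solutions $(\delta,(R_j))$, with $\delta\in U\setminus\{0\}$ having silent set exactly $S$ in $\mathcal E'$, form a set of dimension at most

$$
\dim(U\cap\Delta_S)+6k-2|\mathcal E'\setminus S|.
$$

In (c), this set is empty or has dimension less than $6k$. In (b), the equations are homogeneous, and imposing $|\delta|=1$ lowers the bound by one. Projecting to $(R_j)$ proves both claims. ∎

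For a set $A$ of features, let $k(A)$ be the number of crossings involving at least one member of $A$. Consider the inequalities

$$
2k\ge3n+9,\qquad 2k(A)\ge3|A|\quad\text{for every }A\ne\emptyset. \tag{8}
$$

**Proposition 2.** The following hold for a generic regular motion.

(i) If all inequalities in (8) are strict, then $\delta=0$ is the only solution of (5). In particular, the motion is determined.

(ii) If (8) holds, then $J$ is injective and the motion is locally determined.

(iii) If (8) fails, there is a smooth curve of compatible $\delta$ through zero along which some range $r_u(t)$ changes at first order.

*Proof.* In Lemma 4, the exceptional data form semialgebraic sets, with lower-dimensional fibres wherever (7) holds. By Lemma 3, generic motions avoid them.

No crossing involving $A_S$ belongs to $S$, so $k(A_S)\le k-|S|$. Thus (7) and (8) give $\dim\Delta_S\le2(k-|S|)$. Under the hypothesis of (i), this is strict whenever $\Delta_S\ne\{0\}$. Lemma 4 with $U=\mathbb R^{3n+9}$ and $\mathcal E'=\mathcal E$ proves (i) and (ii).

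For (iii), choose $S_0$ to maximize $\dim\Delta_S-2(k-|S|)$, and call the maximum $p$. Then $p>0$. Indeed, if the first inequality in (8) fails, take $S=\emptyset$. If the inequality for $A$ fails, take the crossings not involving $A$.

Put $\mathcal E'=\mathcal E\setminus S_0$, and choose $U\subset\Delta_{S_0}$ of codimension $p$ in general position. By maximality, every $S\subset\mathcal E'$ satisfies

$$
\dim(U\cap\Delta_S)=\max\{0,\ \dim\Delta_{S\cup S_0}-p\}\le2|\mathcal E'\setminus S|.
$$

Since $\dim U=2|\mathcal E'|$, Lemma 4(b) shows that $(J_e)_{e\in\mathcal E'}$ is surjective on $\Delta_{S_0}$ outside a lower-dimensional semialgebraic set of data, and hence for generic motions. The equations indexed by $S_0$ hold identically on $\Delta_{S_0}$. The solutions of (5) thus contain a $p$-dimensional manifold through zero. Near zero they are compatible, by Proposition 1.

It remains to show that the range differential is generically injective. Up to the factors $r_u(t)$, it is

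$$
\delta\longmapsto\big((P_u-x(t))^\top L_u(t)\delta\big)_{u,t}. \tag{9}
$$

Injectivity is an open condition. For density, first perturb $R$ so that $R(t)c$ is constant only for $c=0$. Differentiating twice shows that the functions $L_u\delta$ then all vanish identically only for $\delta=0$.

The rank of (9) is attained on finitely many pairs $(u,t)$. If $\delta\ne0$ lies in its kernel, choose $u$ and a new time at which $L_u\delta\ne0$. Perturb $x$ near that time only, so that the corresponding entry of (9) is nonzero. This raises the rank. Finitely many such steps make (9) injective. ∎

**Remark 1.** In case (i), the following estimator is exact. Run (3), store its output and the tracks, and minimize the quartic

$$
\sum_{e\in\mathcal E}\big|\hat z_{u_j}(\tau_j;\vartheta)\times\hat z_{u_{j'}}(\tau_{j'};\vartheta)\big|^2,
\qquad \hat z_u(\cdot\,;\vartheta)=Q^\top(L_u\vartheta-\xi).
$$

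Its only zero is $\vartheta=\theta$, and (4) then returns every feature position at all later times. If three non-collinear features have known map positions, the pose follows as well. This uses only the injectivity of $f$. We make no claim about the cost of the minimization.

**Remark 2.** Tracks need not cross themselves. If $n$ simple tracks cross pairwise exactly once, (8) is strict for $n\ge6$ and fails for $n\le5$. In case (iii), Proposition 1 shows that a lens uncertainty of size $\varepsilon$, in any fixed $C^\kappa$ norm, leaves a range ambiguity of at least a constant times $\varepsilon$ for small $\varepsilon$.

## 4 Application to a Single Feature

Let $n=1$, and drop the feature index. A motion can be specified by arbitrary smooth $(r,y,R)$ with $r>0$ and $R(0)=I$, through $x=P-rRy$. By Proposition 2, generic motions are undetermined for $k\le5$ and determined for $k\ge7$. We now examine the remaining possibilities.

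Our examples need a way to exclude distant solutions without adding crossings to the true track.

**Lemma 5.** Fix a regular track $y$. There is a ball $\mathcal B'$ about zero in $(\mathbb R^{3\times3})^{2k}$ with the following property. For any $R_j\in SO(3)$, $(D_j)\in\mathcal B'$ and $\delta_0>0$, some motion with track $y$ has these data and $r_j=1$, and throughout a neighbourhood of it no $\delta$ with $|\delta|\ge\delta_0$ is compatible.

*Proof.* See Appendix C. ∎

**Proposition 3.** Let $y$ be any regular track with $k$ self-crossings.

(a) If $k\le4$, no motion with track $y$ is locally determined.

(b) If $k=5$, some motion with track $y$ is determined.

(c) If $k=6$, some motion with track $y$ has a neighbourhood of determined motions, and another has a neighbourhood of undetermined motions.

*Proof.* (a) The equations $z_{j'}(\delta)=\lambda_ez_j(\delta)$ imply (5). They have the form $B(\lambda)\delta=b(\lambda)$, where $B$ is $3k\times12$ and $b_e=(\lambda_er_j-r_{j'})y_e$. The vector $b$ vanishes only at $\lambda^0=(r_{j'}/r_j)_e$.

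If $B(\lambda^0)$ has a kernel, it supplies arbitrarily small nonzero solutions. Otherwise $k=4$ and $B(\lambda^0)$ is invertible. Then $B(\lambda)^{-1}b(\lambda)$ is nonzero for $\lambda\ne\lambda^0$ near $\lambda^0$, and tends to zero as $\lambda\to\lambda^0$. In either case Proposition 1 applies.

For (b) and (c), take $r_j=1$ and $D_j=\varepsilon R_jG_j$. The matrices $G_j$ are chosen below, and $\varepsilon>0$ is then taken small enough that $(D_j)\in\mathcal B'$. Write $q=(\delta_1,\delta_v,\delta_g)$ and $c=\varepsilon\delta_b$, so that

$$
z_j=y_e+R_j^\top(\delta_1+\tau_j\delta_v+\tau_j^2\delta_g)+G_jc .
$$

Accordingly, $J=[J_q\ J_c]$. The block $J_q$ does not depend on the $G_j$. By (6), the $G_j$ can give $J_c$ any value.

Choose the $R_j$ so that $J_q$ has rank nine and the four rows belonging to any two crossings are independent. Both properties follow from Lemma 4(b). For the first, take $U=\{\delta_b=0\}$, whose intersection with $\Delta_S$ has dimension $9$, $3$ or $0$ according as $|S|=0$, $|S|=1$ or $|S|\ge2$. For the second, let $\mathcal E'$ be the pair and let $U$ be a four-dimensional subspace of $\{\delta_g=\delta_b=0\}$. No nonzero element of this $U$ has a silent crossing.

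(b) Choose $\nu=(\nu_e)\ne0$, with $\nu_e\in y_e^\perp$, such that $\nu^\top J_q=0$. At least three of its blocks are nonzero, say those numbered $e=1,2,3$. At these crossings set

$$
G_j=\nu_e\mathsf e_e^\top,\qquad G_{j'}=(\nu_e+y_e)\mathsf e_e^\top,
$$

and set all other $G_j$ to zero. Then $F_e(0,c)=-\nu_ec_e^2/(1+c_e)$ for $e\le3$, and $F_e(0,c)=0$ otherwise. Also,

$$
F(q,c)=J_qq+F(0,c)+O\big(|q|(|q|+|c|)\big).
$$

Since $J_q$ is injective, a small zero of $F$ has $|q|=O(|c|^2)$. Multiplying by $\nu^\top$ gives

$$
0=-\sum_{e=1}^3|\nu_e|^2c_e^2+O(|c|^3).
$$

Hence $c=0$ and $q=0$. So (5) has no nonzero solution in some ball $|\delta|<\delta_0$. Lemma 5 realizes these data and excludes every $\delta$ outside that ball.

(c) First choose the $G_j$ so that the square matrix $J$ is invertible. Zero is then the only solution in a ball whose radius is uniform for nearby data. Lemma 5 gives an open set of determined motions.

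For the second example, choose the last two columns of $J_c$ so that, together with $J_q$, they have rank eleven. Let $\nu\ne0$ annihilate these eleven columns, and pick $e$ with $\nu_e\ne0$. At that crossing set $G_j\mathsf e_1=\nu_e$ and $G_{j'}\mathsf e_1=\nu_e+y_e$. Set all other first columns to zero, and realize the data by Lemma 5.

Now add a small bump to $r$ so that $r_j=1+\mu$ at the earlier visit of $e$. The track, the attitude and the other data are unchanged. On the line $q=0$, $c=\sigma\mathsf e_1$, every block of $F$ vanishes except

$$
F_e=\Big(\frac{\sigma}{1+\sigma}-\frac{\sigma}{1+\mu}\Big)\nu_e .
$$

There is thus a second zero at $\sigma=\mu$. At that point, $\partial_\sigma F$ is $-\mu/(1+\mu)^2$ times the vector whose only nonzero block is $\nu_e$. This vector is not annihilated by $\nu$, while the other eleven columns tend to the chosen ones as $\mu\to0$. For small $\mu\ne0$, the second zero is therefore nonsingular and persists under perturbation of the motion. Proposition 1, applied at the motion with $\mu=0$, makes it compatible. ∎

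**Remark 3.** The examples in (b) and (c) may involve fast rotations and close approaches to the feature. They mark the limits of the model and are not recommended manoeuvres.

## 5 Observer Order and Accuracy

We turn to **P2**, again with one feature.

**Definition 2.** A *continuous observer of order $N$* has a state $\zeta\in\mathbb R^N$, initialized from the readings at time zero. For $s<t$, the state $\zeta(t)$ is determined by $\zeta(s)$ and the record on $[s,t]$, and depends continuously on that record. Its estimate is an arbitrary function of time, state and current readings.

This includes well-posed, locally Lipschitz differential equations, such as the observer of [14], and allows continuous resets at preassigned times. It excludes discontinuous event-triggered memory.

Fix a regular reference scene with $f=\mathrm{id}$, and an integer $\kappa\ge2$. Let $\mathcal K_\rho$ consist of the smooth scenes whose $r,y,R,f$ are within $\rho$ of the reference in $C^\kappa$, and whose $g,b_a$ are within $\rho$ of the reference values. Define

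$$
E_N=\inf_{\text{observers of order }N}\ \sup_{\mathcal K_\rho}\ |\hat r(T)-r(T)| .
$$

**Proposition 4.** For every sufficiently small $\rho>0$ there is $c>0$ such that $E_N\ge cN^{-\kappa}$ for all $N\ge1$. If $J$ is injective at the reference, as is generic for $k\ge6$, there is also $C$ such that

$$
cN^{-\kappa}\le E_N\le CN^{-\kappa}.
$$

*Proof.* We first prove the lower bound by constructing two scenes that leave the observer in the same state. Implied constants do not depend on $N$ or on the observer.

*Two motions.* Near each crossing $e$, choose a chart in which the earlier passage is $s\mapsto(s,0)$ and the later one is $t\mapsto(0,t)$. Times are measured from the visits, and the windows $|s|,|t|\le2\ell$ are disjoint and lie inside $(0,T)$.

Let $\varphi$ be a cutoff supported in $(-2\ell,2\ell)$ and equal to one on $[-\ell,\ell]$. For $\omega\in[-\omega_0,\omega_0]^k$, obtain $y^\omega$ from $y$ by replacing each later passage with $(\omega_e\varphi(t),t)$. Put $d=\eta R(T)y(T)$, and consider the motions with attitude $R$ and

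$$
z^A=ry^\omega,\qquad z^B=ry^\omega+R^\top d .
$$

They differ by a constant translation, so with the reference $g,b_a$ they have the same inertial signals. Their final ranges differ by $\eta$. Fix $\omega_0<\ell$ so small that, for small $\eta$, both motions satisfy the bounds defining $\mathcal K_\rho$ and both tracks lie in the neighbourhood of Lemma 1.

Track $A$ crosses itself at $(s,t)=(\omega_e,0)$. By the implicit function theorem, track $B$ does so at $(S_e(\omega_e),\beta_e(\omega_e))$, where $S_e-\mathrm{id}$ and $\beta_e$ are $O(\eta)$ in $C^\kappa$. On $|s|\le\omega_0/2$, define

$$
\gamma_e(s)=\big(S_e^{-1}(s),\ \beta_e(S_e^{-1}(s))\big)=(s,0)+O(\eta)\quad\text{in }C^\kappa .
$$

*Two records.* Choose bumps $\varphi_0,\dots,\varphi_N$ with disjoint supports in $(-\omega_0/2,\omega_0/2)$. Each equals one within $c_1/N$ of a point $p_i$ and has $C^\kappa$ norm $O(N^\kappa)$. For $\lambda\in[0,1]^{N+1}$, set

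$$
m_e^\lambda(s)=(s,0)+\sum_{i=0}^N\lambda_i\varphi_i(s)\big[\gamma_e(s)-(s,0)\big]. \tag{10}
$$

This differs from $(s,0)$ by $O(\eta N^\kappa)$ in $C^\kappa$. Take $\eta=c_2N^{-\kappa}$, with $c_2>0$ small.

Both image records will equal $y^\omega$ outside the windows of the earlier visits. We treat those windows chronologically, keeping the two observer states equal at the end of each. On reaching the window of $e$, the past records are already fixed, because every later passage encountered so far belongs to a crossing already treated. The inertial signals in the current window do not depend on $\omega$.

Feed (10) to the observer in this window. Each such partial record for $A$ begins a record from $\mathcal K_\rho$: make an $O(\eta)$ correction at the later visit of $e$ and apply Lemma 1. The state at the end of the window is a continuous map from $[0,1]^{N+1}$ to $\mathbb R^N$.

The Borsuk–Ulam theorem [3] says that every continuous map $\mathbb S^N\to\mathbb R^N$ identifies two antipodal points. Applied to the boundary of the cube, it gives $\lambda$ and $\mathbf 1-\lambda$ with the same state. After exchanging them if necessary, $\lambda_i=0$ for some $i$. Give $m_e^\lambda$ to $A$, give $m_e^{\mathbf 1-\lambda}$ to $B$, and set $\omega_e=p_i$.

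At both visits of this crossing of $A$, its image record equals $(p_i,0)$. For $B$, we have $|S_e(p_i)-p_i|=O(\eta)<c_1/N$. Its image at the earlier visit is therefore

$$
\gamma_e(S_e(p_i))=(p_i,\beta_e(p_i)),
$$

which is also its image at the later visit.

When all crossings have been treated, Lemma 1 supplies a lens for each record, within $O(c_2)$ of the identity in $C^\kappa$. Both scenes thus lie in $\mathcal K_\rho$. Their final observer states and readings coincide, so one of the two range errors is at least $\eta/2$.

*Upper bound.* Run (3), which uses 33 states. Divide $[0,T]$ into $M\ge\kappa$ equal cells. On each cell, integrate the 24 components of $(m,Q,\xi,D)$ against a nonzero, nonnegative bump supported in its interior. This is a smooth observer of order $33+24M$. Let it output the final range of any scene in $\mathcal K_\rho$ that produces the stored integrals.

Take two such scenes, and mark the second by primes. The signals $m,Q,D$ and $\xi=L\theta-rRy$ are uniformly bounded in $C^\kappa$. Each component of their difference has a zero inside every cell. Interpolation at $\kappa$ neighbouring zeros shows that the difference is uniformly $O(M^{-\kappa})$.

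Put $\delta=\theta'-\theta=O(\rho)$. By (4), $z'=z^\delta+O(M^{-\kappa})$. At the two visits of a crossing of the first scene, the values of $m'$ differ by $O(M^{-\kappa})$. The same holds for $y'$, because $f'$ is $C^1$-close to the identity. Hence $F(\delta)=O(M^{-\kappa})$.

For small $\rho$, the crossing data are close to those of the reference, so injectivity of $J$ gives $|F(\delta)|\ge c_3|\delta|$. Thus $\delta$ and $r'(T)-r(T)$ are $O(M^{-\kappa})$. Take $M=\lfloor(N-33)/24\rfloor$. The finitely many smaller values of $N$ are covered by a constant estimate. ∎

**Corollary 1.** Let the reference motion be generic with $k\ge7$. For every continuous observer of finite order, there is a scene in $\mathcal K_\rho$ which, when slowed to a stop after its last crossing, has a record that determines $\theta$, while $\hat r(t)-r(t)$ does not tend to zero.

*Proof.* Choose $\omega_0$ and $\eta$ above so small that both motions lie in the open set where Proposition 2(i) holds. After the last window, reparameterize both by the same smooth time change, which reaches $T$ and then stays constant. The crossing data are unchanged, so each record determines its own $\theta$. The inertial signals remain equal, as do the images after the last window. The two estimates therefore coincide from then on, whereas the final ranges differ by $\eta$. ∎

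The two scenes in this proof have the same velocity, gravity and bias. Their states are bounded, and the feature remains visible throughout.

## 6 Concluding Remarks

A calibrated lens is not needed to recover range from a camera and a biased accelerometer with an exact gyroscope. For generic regular motions, the strict form of (8) suffices, and for one feature seven is the smallest number of self-crossings that works generically. The cost is memory: a continuous observer with $N$ states can attain a worst-case error of order $N^{-\kappa}$ near such a motion, and no better.

The crossing counts rely on Assumption 1, since pauses and retraced arcs impose further constraints. Measurement noise, sampled images and efficient global solution of (5) remain to be studied.

## Appendix

### A. Proof of Lemma 1

Extend $y'_u$ and $w_u=m_u-y'_u$ slightly beyond $[0,T]$, using a linear extension operator bounded in every $C^\kappa$ norm [12]. Near a crossing of tracks $u$ and $v$ at the point $y'_e$, the normalization of

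$$
(s,t)\longmapsto y'_u(s)+y'_v(t)-y'_e
$$

is a local parameterization of the sphere whose coordinate axes are the two passages. Near any other point of a track, use the normalization of $y'_u(s)+t\nu$, with $\nu$ a fixed tangent vector transverse to the track.

Finitely many such charts cover the tracks, each meeting only the indicated passages. They depend continuously on $y'$. On a small neighbourhood $\mathcal N$, they therefore have uniform $C^\kappa$ bounds and admit a common subordinate partition of unity near the tracks.

In an ordinary chart, extend $w$ by $w_u(s)$. In a crossing chart, use $w_u(s)+w_v(t)-w_e$, where $w_e$ is the common value at the two visits. The partition of unity gives a smooth $H:\mathbb S^2\to\mathbb R^3$ with

$$
H\circ y'_u=w_u,\qquad \|H\|_{C^\kappa}\le C\|w\|_{C^\kappa}.
$$

Put $h=(\mathrm{id}+H)/|\mathrm{id}+H|$. It maps $y'_u$ to $m_u$ and satisfies the stated bound. For small $\varepsilon_0$ it is $C^1$-close to the identity, and hence a diffeomorphism. ∎

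### B. Proofs of Lemmas 2 and 3

*Lemma 2.* We have $D(\tau)=\int_0^T(\tau-s)_+R(s)\,ds$. The functions $(\tau_j-s)_+$ are linearly independent, so they have continuous dual functions $\psi_j$. The matrix function $M=\sum_j\psi_jD_j$ then has double integral $D_j$ at $\tau_j$.

The 24 rotations $S_l$ of the cube satisfy $\sum_lS_l=0$ and $\sum_l\operatorname{tr}(S_l^\top M)S_l=8M$. Thus

$$
M=\sum_l\alpha_lS_l,\qquad \alpha_l=\tfrac1{24}+\tfrac18\operatorname{tr}(S_l^\top M),\qquad \sum_l\alpha_l=1 .
$$

Choose a closed ball $\mathcal B$ so small that all $\alpha_l\ge1/48$ when $(D_j)\in2\mathcal B$.

Take a fine partition of $[0,T]$ that includes every $\tau_j$. In each cell, visit $S_1,\dots,S_{24}$ in order, for the fractions $\alpha_l$ evaluated at its left endpoint. As the mesh tends to zero, the double integral of this step function tends to that of $M$, uniformly on $2\mathcal B$.

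Replace each jump by a fixed smooth connecting path of duration $4\eta$, centred at the jump. At $\tau_j$, use a path whose middle half is $W_j$. At time zero, insert a path of duration $\eta$ from $I$ to $S_1$. These changes alter the double integrals by $O(\eta)$.

The resulting map $\Phi:(D_j)\mapsto(D(\tau_j))$ is continuous on $2\mathcal B$. For a fine mesh and small $\eta$, it differs from the identity by less than the radius of $\mathcal B$. Given $X^*\in\mathcal B$, Brouwer's theorem applied to $X\mapsto X-\Phi(X)+X^*$ gives a solution of $\Phi(X)=X^*$. ∎

*Lemma 3.* Some polynomial $\mathcal P$ vanishes on $\mathcal Z$ but not identically on the connected analytic manifold $\mathcal M$. The condition $\mathcal P\ne0$ is open in the motion. We show that it is dense.

Given a regular motion, choose $(\tau'_j,r'_j,y'_e)$ arbitrarily close to its data, such that $\mathcal P$ is not identically zero in $(R_j,D_j)$. By Lemma 2, some attitude path $R^1$ makes it nonzero.

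Put $G=R^\top R^1$, so that $G(0)=I$. For large $p$, every factor of the ordered product

$$
G(t)=\prod_{l=1}^pG\big((l-1)t/p\big)^\top G(lt/p)
$$

is close to $I$. It therefore equals $\exp(w_l(t)_\times)$, with $w_l$ smooth and $w_l(0)=0$. Define $R^\lambda=R\prod_l\exp(\lambda(w_l)_\times)$. The value of $\mathcal P$ on the corresponding data is analytic in $\lambda$ and nonzero at $\lambda=1$. Hence it is nonzero for arbitrarily small $\lambda$.

Finally, add small, disjointly supported bumps to $x$ so that

$$
R^\lambda(\tau'_j)^\top\big(P_{u_j}-x(\tau'_j)\big)=r'_jy'_e .
$$

The new motion is arbitrarily close to the old one. It is therefore regular with the same pattern, and its crossings are exactly the prescribed ones. ∎

### C. Proof of Lemma 5

We first construct a path $W:[-1,1]\to SO(3)$ such that $W^\top v$ has an interior transversal double point for every unit vector $v$. For one $v$, lift a spherical curve having such a point. The lift also works for nearby $v$. By compactness, finitely many lifts suffice, and we join them smoothly.

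Compactness also gives $\mu>0$ with the following property. If a curve $\gamma$ in $\mathbb R^3$ is within $\mu$ of some $W^\top v$ in $C^1$, then $\gamma/|\gamma|$ is not injective.

Choose four further distinct times $\sigma_1,\dots,\sigma_4\in(0,T)$. Apply Lemma 2 with the constant paths $R_j$ at the visits, with $W$ at each $\sigma_l$, and with

$$
D(\sigma_1)=D(\sigma_2)=D(\sigma_3)=0,\qquad D(\sigma_4)=\varepsilon_1I .
$$

For a fixed small $\varepsilon_1>0$, this is possible for all $(D_j)$ in a ball $\mathcal B'$. A quadratic with three zeros vanishes, so

$$
\max_l|L(\sigma_l)\delta|\ge c|\delta|,
$$

with $c>0$ independent of $\eta$. Choose a smooth positive $r$ equal to one at the visits and to $\eta$ on the four windows $|t-\sigma_l|\le\eta$.

Let $|\delta|\ge\delta_0$, and take $l$ attaining the maximum. The derivative $\dot L$ is bounded independently of $R$. In the rescaled time $\sigma\in[-1,1]$, we therefore have

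$$
z^\delta(\sigma_l+\eta\sigma)=W(\sigma)^\top L(\sigma_l)\delta+O\big(\eta(1+|\delta|)\big)\quad\text{in }C^1 .
$$

After division by $|L(\sigma_l)\delta|$, the error is $O(\eta+\eta/\delta_0)$. This is less than $\mu/2$ for small $\eta$. So $y^\delta$ is not injective on this window, whereas $y$ is an embedding there. Hence $\delta$ is not compatible.

With $\eta$ fixed, a small perturbation of the motion changes $z^\delta$ by $o(1)(1+|\delta|)$ in $C^1$, and keeps $y$ an embedding on the windows. The conclusion thus holds throughout a neighbourhood, uniformly for $|\delta|\ge\delta_0$. ∎
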